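# Minimal excitation and the role of feedback in the identification of conductance-based models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far two hypotheses in the consistency theorem of Burghi, Schoukens and Sepulchre can be weakened: persistent excitation and closed-loop contraction. We keep their setting of a discrete-time neuron with known kinetics, bounded and exactly measured voltage, bounded independent current noise, and a bounded deterministic command. Under contraction, the prediction error method is strongly consistent if and only if the smallest eigenvalue of the Gram matrix diverges, however slowly. Without contraction this is false. For every gain and every finitely supported noise law, we construct a neuron with smooth kinetics for which, with high probability, that eigenvalue exceeds any prescribed multiple of $\log N$ while the estimated reversal potentials converge to wrong values. Hence the logarithmic condition of Lai and Wei is optimal for conductance-based models, and contraction removes it. For a nonredundant library of analytic kinetics and i.i.d. noise of infinite support, contraction is unnecessary: at every gain, consistency holds exactly when the command has infinite energy about its mean.

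**Keywords:** Closed-loop identification; Least squares; Excitation conditions; Contraction analysis; Neuronal models.

## 1 Introduction

Estimating the conductances of a neuron from a single recording is a regression problem in which the regressors are produced by a noisy excitable system. Burghi, Schoukens and Sepulchre [2] observed that such a system has a contracting inverse, so that high-gain feedback makes it contracting. Combining this with Ljung's convergence theory [11], they proved consistency of the prediction error method (PEM) under persistent excitation.

The purpose of this paper is to find the least excitation under which their conclusion holds, and to decide whether the feedback affects the answer.

Earlier work gives two reference points. Let $G_N$ be the Gram matrix of the first $N$ regressors. For deterministic regressors, least squares is consistent exactly when $\lambda_{\min}(G_N)\to\infty$ [5,7]. For bounded regressors that depend on past noise, the theorem of Lai and Wei [8] gives the sufficient condition

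$$\lambda_{\min}(G_N)/\log N\to\infty. \tag{1}$$

It requires no stability, so it already applies to the neurons of [2] at any gain. An example in [6,8] shows that (1) is sharp among all adaptive designs.

Results below (1) have required further structure. They concern almost every parameter under Gaussian noise [13], weakly correlated reparametrizations [14], or particular learning models [4]. Excitation by noise has been established for nonlinear autoregressions with an everywhere positive noise density [10], and for analytic systems with random inputs [12]. The later adaptive observers for neurons [3] assume persistent excitation.

We establish three results in the setting of [2].

- Under contraction, $\lambda_{\min}(G_N)\to\infty$ is necessary and sufficient. The error obeys an iterated-logarithm bound in that eigenvalue alone (Theorem 1).
- Without contraction, (1) cannot be relaxed to $\lambda_{\min}(G_N)\ge K\log N$ for any $K$. The example has smooth, non-analytic kinetics and finitely supported noise (Theorem 2).
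- For a nonredundant analytic library and i.i.d. noise of infinite support, the condition of Theorem 1 is exact at every gain, and it can be read off from the command (Theorem 3). This covers the Hodgkin–Huxley model in open loop.

Section 2 collects the tools. Section 3 introduces the models and a lower bound for arbitrary estimators. Section 4 contains the three theorems, and Section 5 gives examples. Auxiliary proofs are in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $C$ for constants that may change from line to line. The notation $X_N=O_P(a_N)$ means that $X_N/a_N$ is bounded in probability.

### 2.1 Least squares with stochastic regressors

Consider

$$y_k=\psi_k^\top\bar\theta+\varepsilon_k,\qquad k\ge1. \tag{2}$$

The $\varepsilon_k$ are independent and uniformly bounded, with mean zero and a common positive variance. The vector $\psi_k\in\mathbb R^d$ is a continuous function of $\varepsilon_1,\dots,\varepsilon_{k-1}$. Let $\mathcal F_k=\sigma(\varepsilon_1,\dots,\varepsilon_k)$ and

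$$G_N=\sum_{k\le N}\psi_k\psi_k^\top,\quad M_N=\sum_{k\le N}\psi_k\varepsilon_k,\quad R_N=E[G_N],\quad \lambda_N=\lambda_{\min}(R_N).$$

The PEM estimate minimizes $\sum_{k\le N}(y_k-\psi_k^\top\theta)^2$, so that $G_N(\hat\theta_N-\bar\theta)=M_N$. We call it *consistent* if, with probability one (w.p. 1), $G_N$ is eventually invertible and $\hat\theta_N\to\bar\theta$. Minimizing over a compact set with $\bar\theta$ in its interior gives the same notion, because the cost is convex.

**Lemma 1 ([7]).** *If the $\psi_k$ are deterministic and $\lambda_N\to\infty$, the estimate is consistent.*

### 2.2 Regressors generated by contracting dynamics

**Condition 1.** There are $B>0$ and $\rho\in(0,1)$ such that $|\varepsilon_k|\le B$, $\|\psi_k\|\le B$, and changing $\varepsilon_{k-s}$ alone, within its support, changes $\psi_k$ by at most $B\rho^s$.

The next three lemmas assume Condition 1. Their constants depend only on $B,\rho,d$, and they are proved in Appendices A.1–A.3.

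**Lemma 2.** *Let $x_k=a_k^\top\psi_k$, where the $a_k$ are deterministic, $\|a_k\|\le\delta$, and $\sum_kE[x_k^2]\le s$. For $t\ge1$, with probability at least $1-3e^{-t}$,*

$$\sup_n\Big|\sum_{k\le n}x_k\varepsilon_k\Big|\le C(\sqrt{st}+\delta t).$$

**Lemma 3.** *Let $\|a\|,\|b\|\le1$, $a^\top R_Na\le\mu$ and $b^\top R_Nb\le\Lambda$, where $0<\mu\le\Lambda$. Then*

$$E\Big[\max_{n\le N}|a^\top(G_n-R_n)b|^2\Big]\le C\mu\,\big(1+\log(\Lambda/\mu)\big)^2.$$

The eigenvalues of $R_N$ may grow at unrelated speeds while its eigenvectors rotate. A union bound over time would then introduce a function of $N$. We instead take a union bound over eigenvalue scales. Define

$$P_N^\Lambda=\Lambda(R_N+\Lambda I)^{-1},\qquad \Delta_N=R_N^{-1/2}(G_N-R_N)R_N^{-1/2}.$$

**Lemma 4.** *W.p. 1, the following holds for every sufficiently large power of two $\Lambda$. For all powers of two $\mu\in[1,\Lambda]$ and all $N$ with $R_N>0$,*

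$$\|P_N^\Lambda M_N\|\le C\sqrt{\Lambda\log\log\Lambda}, \tag{3}$$

$$\|P_N^\mu(G_N-R_N)P_N^\Lambda\|\le\sqrt{\mu\Lambda}\;\Lambda^{-1/8}\,(1+2\|\Delta_N\|). \tag{4}$$

## 3 Conductance-based models with and without feedback

### 3.1 Data-generating system

Following [2], we consider

$$c\,\frac{v_{k+1}-v_k}{t_s}=-\bar g_0(v_k-\nu_0)-\sum_{j=1}^n\bar g_j\,x_j(w_k)(v_k-\nu_j)+i_k+e_k, \tag{5}$$

with $c,\bar g_0>0$ and $\bar g_j\ge0$. The vector $w$ collects the gates of a library of $n$ channels, and $x_j(w)=m_j^{\alpha_j}h_j^{\beta_j}$. Each gate follows an equation

$$m_{k+1}=m_k+\frac{t_s}{\tau(v_k)}\big(m_\infty(v_k)-m_k\big) \tag{6}$$

with its own $C^1$ functions $\tau>0$ and $m_\infty\in[0,1]$. The applied current is

$$i_k=r_k-\gamma v_k,\qquad\gamma\ge0.$$

The command $r_k$ is $\gamma$ times the reference of [2]. This scaling lets us include the open-loop experiment $\gamma=0$.

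**Assumption 1.** The $e_k$ are independent and uniformly bounded, with mean zero and a common positive variance. The command is deterministic and bounded. The kinetics, the initial gates (in $[0,1]$) and the voltage samples are known exactly.

**Assumption 2.** The voltage stays in a compact interval $V$ for every noise realization, and every time constant satisfies $\tau\ge t_s$ on $V$.

Assumption 2 holds at any gain when $t_s$ is small. Indeed, if $t_s(\gamma+\sum_j\bar g_j)\le c$, then $v_{k+1}$ is a convex combination of $v_k$ and a number bounded by $\max_j|\nu_j|+\sup|r_k+e_k|/\bar g_0$.

Set $y_k=-(v_{k+1}-v_k)/t_s$ and $\varepsilon_k=-e_k/c$. Then (5) takes the form (2), with

$$\psi_k=(1,i_k,\varphi(v_k,w_k)),\qquad \varphi=(v,\,x_1,\,x_1v,\dots,x_n,\,x_nv).$$

This is the predictor of [2, Section 4.2]. The coefficients of $i$, $x_j$ and $x_jv$ are $-1/c$, $-\bar g_j\nu_j/c$ and $\bar g_j/c$. The estimate $\hat\nu_{j,N}$ is minus the ratio of the last two estimated coefficients.

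**Assumption 3 (Contraction).** The closed loop and the library gates are exponentially contracting, in constant metrics, on compact convex invariant sets containing their initial states.

This is the property supplied by high gain and fast sampling in [2]. By [2, Section 2.2], changing one input sample of such a system changes its state $s$ steps later by at most $C\rho^s$ times as much. Applying this first to the loop and then to the gates gives Condition 1, with a larger $\rho<1$.

### 3.2 A lower bound for arbitrary estimators

Le Cam's two-point argument shows that $\lambda_N$ limits every method when the noise is regular. Let $P_\theta$ be the law of the record when the parameter is $\theta$ and the law of $\varepsilon_k$ is held fixed. Thus the amplitude of the noise current is not known separately from $c$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Suppose the $\varepsilon_k$ have a common density $f$ with*

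$$\int\big(\sqrt{f(x-h)}-\sqrt{f(x)}\big)^2dx\le I_fh^2\quad\text{for all }h.$$

*If $t>0$ and $100I_ft^2\lambda_N\le1$, there is a $\theta'$ with $\|\theta'-\bar\theta\|=t$ such that every estimator $\theta_N^*$ satisfies*

$$\max_{\theta\in\{\bar\theta,\theta'\}}P_\theta\big(\|\theta_N^*-\theta\|\ge t/2\big)\ge1/11.$$

*Proof.* See Appendix A.4. ∎

When all $\bar g_j>0$ and $t$ is small, $\theta'$ is again the parameter of a neuron (5).

## 4 Identification of neuronal models with minimal excitation

### 4.1 Identification under contraction

**Theorem 1.** *Let Assumptions 1–3 hold or, more generally, let (2) satisfy Condition 1.*

*(a) If $\lambda_N\to\infty$, then w.p. 1 we have $\lambda_{\min}(G_N)/\lambda_N\to1$ and*

$$\limsup_{N\to\infty}\sqrt{\frac{\lambda_N}{\log\log\lambda_N}}\;\|\hat\theta_N-\bar\theta\|\le C(B,\rho,d).$$

*(b) If $\lambda_N$ is bounded, then $\lambda_{\min}(G_N)$ is bounded w.p. 1 and the PEM is not consistent.*

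*In particular, the PEM is consistent if and only if $\lambda_{\min}(G_N)\to\infty$ w.p. 1.*

*Proof.* (a) Fix a realization on which Lemma 4 holds, and take $N$ large. Work in an orthonormal eigenbasis of $R_N$, with eigenvalues $\ell_i$. If $\mu\le\ell_i<2\mu$, then $P_N^\mu$ multiplies the $i$th basis vector by at least $1/3$. With $\xi=R_N^{-1/2}M_N$, inequalities (3) and (4) therefore give

$$|\xi_i|\le C\sqrt{\log\log\ell_i},\qquad |(\Delta_N)_{ij}|\le C\max(\ell_i,\ell_j)^{-1/8}(1+\|\Delta_N\|).$$

The second bound implies $\|\Delta_N\|\le C\lambda_N^{-1/8}(1+\|\Delta_N\|)$. Hence $\Delta_N\to0$, which proves the first claim. The two bounds together then give $\Delta_N\xi\to0$. Finally,

$$\hat\theta_N-\bar\theta=R_N^{-1/2}\xi-R_N^{-1/2}(I+\Delta_N)^{-1}\Delta_N\xi .$$

The first term has squared norm at most $C\sum_i(\log\log\ell_i)/\ell_i\le C(\log\log\lambda_N)/\lambda_N$. The second term is $o(\lambda_N^{-1/2})$.

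(b) The sets of unit vectors with $u^\top R_Nu\le\sup_n\lambda_n$ are nonempty, compact and nested. Take $u$ in their intersection and put $x_k=u^\top\psi_k$. Then $\sum_kE[x_k^2]<\infty$, so $\lambda_{\min}(G_N)$ is bounded w.p. 1.

If all $x_k$ vanish w.p. 1, then $G_N$ is always singular. Otherwise $u^\top M_N$ converges in $L^2$ to a variable $W$ of positive variance. Suppose that $z_N=\hat\theta_N-\bar\theta$ tends to zero in probability.

We first show that $z_N^\top G_Nz_N=O_P(1)$. For $K\ge1$, put $\tilde R=R_N+KI$. Lemma 3, applied to pairs of eigenvectors with $\mu=\ell_i+K\le\Lambda=\ell_j+K$, gives

$$E\|\tilde R^{-1/2}(G_N-R_N)\tilde R^{-1/2}\|^2\le C/K.$$

So $G_N+KI\ge\tilde R/2$ with probability at least $1-C/K$. On this event, if $\|z_N\|\le1$, the number $q=z_N^\top(G_N+KI)z_N$ satisfies

$$q\le z_N^\top M_N+K\le\big(2q\,M_N^\top\tilde R^{-1}M_N\big)^{1/2}+K.$$

Since $E[M_N^\top\tilde R^{-1}M_N]\le B^2d$, the claim follows.

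For any fixed $n$, the normal equations now give

$$|u^\top M_N|\le\Big|\sum_{k\le n}x_k\psi_k^\top z_N\Big|+\Big(\sum_{k>n}x_k^2\Big)^{1/2}(z_N^\top G_Nz_N)^{1/2}.$$

Letting $N\to\infty$ and then $n\to\infty$ yields $W=0$ w.p. 1, a contradiction. ∎

For the noise laws of Proposition 1, no estimator improves the order in (a) by more than the iterated logarithm.

### 4.2 A counterexample without contraction

The example of [6,8] uses a regressor proportional to $\sum_{j<k}\varepsilon_j/j$. A neuron has no evident place to store this sum, since its gates forget exponentially and its voltage receives fresh noise at every step. We show that the loop formed by the voltage and the gates can nevertheless store it exactly.

**Theorem 2.** *Fix $\gamma\ge0$, $t_s>0$, and i.i.d. noise with mean zero, positive variance and finite support. There are a constant $c_0>0$ and a neuron (5) with two channels, $\nu_1=-\nu_2\ne0$, constant time constants, and $C^\infty$ strictly monotone activation and inactivation functions, with the following property.*

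*For all $\kappa>0$ and $\delta\in(0,1)$, there is an experiment satisfying Assumptions 1 and 2 in which, with probability at least $1-\delta$,*

$$\liminf_{N\to\infty}\frac{\lambda_{\min}(G_N)}{\log N}\ge c_0\kappa^2,\qquad \hat\nu_{j,N}\to\Big(1-\frac1\kappa\Big)\nu_j\quad(j=1,2).$$

*Proof.* **The neuron.** Take $c>4\gamma t_s$, and choose units in which $c=t_s=E[e_k^2]=1$. Then $\gamma<1/4$ and $\varepsilon_k=-e_k$. Let $\mathcal E\subset[-\beta,\beta]$ be the support of the noise, so that $\beta\ge1$, and put $D=2\beta+2$.

Choose $b\in(0,1/(4\beta^2)]$ so small that each point

$$p=D+s+b\,s's'',\qquad s,s',s''\in\mathcal E,$$

determines $s$. Choose $\zeta\in(0,1/8]$ so that the closed intervals of radius $\zeta$ about distinct such points are disjoint. Take compactly supported $C^\infty$ functions $F,H$ that vanish on $[-\beta-1,\beta+1]$ and satisfy $|F|\le1/5$, $|H|\le1/4$, and

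$$F(p+z)=z,\qquad H(p+z)=bs\qquad(|z|\le\zeta).$$

The functions $g_1=\frac14+\frac{F-H}2$ and $g_2=\frac14-\frac{F+H}2$ are positive, and constant outside a compact set. Define

$$h_\infty(v)=e^{-L(1+\tanh v)},\qquad \bar g_j=\sup(g_j/h_\infty),\qquad m_{\infty,j}=\frac{g_j}{\bar g_jh_\infty}.$$

For large $L$, both $m_{\infty,j}$ are strictly increasing. Set all exponents and time constants equal to $1$, so that channel $j$ has conductance $g_j(v_{k-1})$ at time $k$. With $\bar g_0=\frac12-\gamma$, $\nu_0=0$, $\nu_1=1$ and $\nu_2=-1$, equation (5) becomes

$$v_{k+1}=F_k+H_kv_k+r_k+e_k,\qquad F_k=F(v_{k-1}),\quad H_k=H(v_{k-1}). \tag{7}$$

Since $|H|\le1/4$, Assumption 2 holds for every bounded command.

**The experiment.** Take $J\ge\max\{\kappa/b,\ \kappa^2/(\zeta^2\delta)\}$ and put

$$r_{2j-1}=D,\qquad r_{2j}=\frac{\kappa}{b(j+J)},\qquad s_j=e_{2j-1},\qquad z_j=\sum_{1\le i<j}\frac{\kappa s_i}{i+J}.$$

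By Kolmogorov's inequality, the event $\Omega=\{\sup_j|z_j|\le\zeta\}$ has probability at least $1-\delta$. The limit $z=\lim z_j$ exists w.p. 1. It is nonzero w.p. 1, because a convergent independent series has no atom when the product of the largest atoms of its terms is zero [9].

Fix $s\in\mathcal E$ and write $e_{-1}=e_0=s$. Start at $v_1=s$, with the gates at their steady states for $v_0=D+s+bs^2$. On $\Omega$, induction in (7) gives

$$v_{2j}=D+e_{2j-1}+b\,e_{2j-3}e_{2j-2}+z_j,\qquad v_{2j+1}=e_{2j}+r_{2j}.$$

Indeed, $F$ and $H$ vanish at $v_{2j-1}$, while $F(v_{2j})=z_j$ and $H(v_{2j})=bs_j$. All limits below hold w.p. 1 on $\Omega$.

**Six regressors are persistently excited.** A fixed invertible linear map, independent of $\kappa$ and $J$, takes $\psi_k$ to $(\chi_k,F_k)$, where

$$\chi_k=(1,\ r_k,\ v_k,\ H_k,\ H_kv_k,\ F_kv_k).$$

Up to terms that tend to zero,

$$\begin{aligned}\chi_{2j}&=(1,\ 0,\ D+z+e_{2j-1}+be_{2j-3}e_{2j-2},\ 0,\ 0,\ 0),\\ \chi_{2j+1}&=(1,\ D,\ e_{2j},\ bs_j,\ bs_je_{2j},\ ze_{2j}).\end{aligned}$$

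Every noise pattern in these expressions occurs with positive frequency. A vector orthogonal to all the even patterns has zero first and third entries. If it is also orthogonal to the odd patterns, it vanishes, because $z\neq0$ and the functions $1,s,ss',s'$ are linearly independent on $\mathcal E^2$. Thus the matrix $X$ with rows $\chi_1^\top,\dots,\chi_N^\top$ satisfies

$$\liminf\lambda_{\min}(X^\top X)/N>0. \tag{8}$$

**The seventh regressor.** Put $q_k=F_k-zr_k/D$ and $T_j=z-z_j$. Then $q_{2j+1}=-T_j$ and $q_{2j}=-zr_{2j}/D$.

We have $E[T_j^2]\sim\kappa^2/j$, and Doob's inequality gives $E[\sup_{i\ge j}T_i^4]\le C/j^2$. The Borel–Cantelli lemma along $j=2^l$ yields

$$T_j=O\big(j^{-1/2}(\log j)^{1/3}\big). \tag{9}$$

For $i\le j$, independence gives $\operatorname{Cov}(T_i^2,T_j^2)=\operatorname{Var}(T_j^2)\le C/j^2$. Hence $\sum_{j\le n}T_j^2$ has variance $O(\log n)$. Chebyshev's inequality along $n=\lceil e^{l^2}\rceil$, followed by monotonicity in $n$, gives $\sum_{j\le n}T_j^2\sim\kappa^2\log n$.

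Squaring $T_{j+1}=T_j-\kappa s_j/(j+J)$ gives

$$2\kappa T_js_j=(j+J)(T_j^2-T_{j+1}^2)+\frac{\kappa^2s_j^2}{j+J}.$$

Summing by parts and using (9), we obtain $\sum_{j\le n}T_js_j\sim\kappa\log n$. Moreover,

$$q_{2j+1}\varepsilon_{2j+1}=T_{j+1}s_{j+1}+\frac{\kappa s_js_{j+1}}{j+J}.$$

The series $\sum s_js_{j+1}/(j+J)$ and $\sum r_{2j}e_{2j}$ are $L^2$-bounded martingales, so they converge. Viewing $q$ and $\varepsilon$ as vectors in $\mathbb R^N$, we conclude that

$$\|q\|^2\sim\kappa^2\log N,\qquad q^\top\varepsilon\sim\kappa\log N.$$

**The limit of the estimate.** Let $Q$ be the orthogonal projection onto the columns of $X$. By (8) and (9),

$$\|Qq\|=O\big(\|q\|_1/\sqrt N\big)=O\big((\log N)^{1/3}\big).$$

By (8) and Azuma's inequality, $\|Q\varepsilon\|=O(\sqrt{\log N})$. The vector $(F_k)$ differs from $q$ by a multiple of a column of $X$. The error in its coefficient is therefore

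$$t_N=\frac{q^\top(I-Q)\varepsilon}{q^\top(I-Q)q}\to\frac1\kappa .$$

Let $u_N$ be the error in the other six coefficients, and let $\iota$ be the coordinate vector of $r_k$. Then $X(u_N+t_Nz\iota/D)=Q(\varepsilon-t_Nq)$, so (8) gives $u_N+t_Nz\iota/D\to0$. In particular, the coefficients of $H$, $Hv$ and $Fv$ converge to their true values.

Since $F=g_1-g_2$, the estimated coefficients of $g_1$ and $g_2$ tend to $-(1-1/\kappa)$ and $1-1/\kappa$. Those of $g_1v$ and $g_2v$ tend to $1$. This gives the limits of $\hat\nu_{j,N}$.

**The eigenvalue.** For any $(u,t)$, let $Y=\|X(u+tz\iota/D)+tq\|$, so that $Y^2$ is the Gram form at $(u,t)$. Projecting by $I-Q$ gives $|t|\le(1+o(1))Y/(\kappa\sqrt{\log N})$. Then (8) gives $\|u+tz\iota/D\|=O(Y/\sqrt N)$. As $|z|\le D$,

$$\|(u,t)\|^2\le(2+o(1))\,\frac{Y^2}{\kappa^2\log N}$$

uniformly in $(u,t)$. Undoing the fixed linear map completes the proof. ∎

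### 4.3 Identification with analytic kinetics

Call the library *redundant* if some nontrivial combination $a_0+\sum_ja_jx_j(w_k)$ vanishes at all times, for some initial gates in $[0,1]$ and all voltage sequences in $V$. Since (6) is contracting, such a combination decays exponentially in every experiment. A redundant library therefore always has bounded $\lambda_{\min}(G_N)$.

**Assumption 4.** The library is not redundant, and its kinetic functions are real analytic on a neighborhood of $V$. The $e_k$ are identically distributed, with infinite support.

Let $\Phi$ have rows $\varphi_k^\top=\varphi(v_k,w_k)^\top$, $k\le N$. Let $Q$ now denote the orthogonal projection in $\mathbb R^N$ onto the span of $(1,\dots,1)$ and $r=(r_1,\dots,r_N)$. The next lemma says that the noise alone excites $\varphi$, whatever the command.

**Lemma 5.** *Under Assumptions 1, 2 and 4, there is $c_1>0$ such that, w.p. 1, $\Phi^\top(I-Q)\Phi\ge c_1NI$ for all large $N$.*

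*Proof.* See Appendix A.5. ∎

Define

$$\bar r_N=\frac1N\sum_{k\le N}r_k,\qquad S_N=\sum_{k\le N}(r_k-\bar r_N)^2.$$

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, with any $\gamma\ge0$ and any nonconstant command. Then:*

*(a) W.p. 1, $\lambda_{\min}(G_N)/S_N$ eventually lies between two positive constants.*

*(b) The PEM is consistent if and only if $S_N\to\infty$.*

*(c) The error is $O_P(S_N^{-1/2})$. The errors in $\bar g_j/c$ and $\bar g_j\nu_j/c$, for $j\ge1$, are $O_P(N^{-1/2})$ even if $S_N$ is bounded.*

*Proof.* A fixed linear map replaces $\psi_k$ by $(1,r_k,\varphi_k)$ and leaves the channel coefficients unchanged.

(a) The Gram form equals $S_N$ at $(-\bar r_N,1,0)$, which gives the upper bound. Conversely, let $Y=\|p\mathbf 1+qr+\Phi a\|$. Lemma 5 gives $\|a\|\le CY/\sqrt N$. It follows that

$$q^2S_N+N(p+q\bar r_N)^2=\|p\mathbf 1+qr\|^2\le CY^2.$$

Since $S_N\le CN$, we get $\|(p,q,a)\|^2\le CY^2/S_N$.

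(c) Let $\tilde r=r-\bar r_N\mathbf 1$, and put

$$A_N=\|\tilde r\|_1\le\sqrt{NS_N},\qquad W_N=\tilde r^\top\varepsilon,\qquad Z_N=\Big\|\sum_{k\le N}(1,\varphi_k)\varepsilon_k\Big\|.$$

Write the estimation error as $(p_N,q_N,a_N)$. The normal equations give $\Phi^\top(I-Q)\Phi a_N=\Phi^\top(I-Q)\varepsilon$ and $S_Nq_N=W_N-\tilde r^\top\Phi a_N$. By Lemma 5, for large $N$,

$$\|a_N\|\le C\Big(\frac{Z_N}N+\frac{|W_N|}{\sqrt{NS_N}}\Big),\qquad |S_Nq_N-W_N|\le CA_N\|a_N\|. \tag{10}$$

Also $|p_N|\le C(Z_N/N+|q_N|+\|a_N\|)$. Since $E[Z_N^2]\le CN$ and $E[W_N^2]\le CS_N$, claim (c) follows.

(b) We first show that, for every command,

$$\frac{A_N}{\sqrt N(1+S_N)}\to0,\qquad \frac{A_NZ_N}{N(1+S_N)}\to0\quad\text{w.p. 1}. \tag{11}$$

For $n\le N$, the vector $\tilde r$ at time $n$, padded with zeros, lies at squared distance $S_N-S_n$ from the one at time $N$. Hence

$$A_N\le A_n+\sqrt{N(S_N-S_n)}.$$

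The numbers $\omega_j=2^{-j/2}A_{2^j}$ thus satisfy $\omega_j\le\omega_{j-1}/\sqrt2+(S_{2^j}-S_{2^{j-1}})^{1/2}$. Young's inequality gives $\sum_{i\le j}\omega_i^2\le12S_{2^j}$, and an integral comparison gives $\sum_j\omega_j^2/(1+S_{2^j})^2<\infty$.

Let $b_j$ be the maximum of the first ratio in (11) over $2^j<N\le2^{j+1}$. Then

$$b_j^2\le\frac{2\omega_j^2}{(1+S_{2^j})^2}+\frac2{1+S_{2^j}}-\frac2{1+S_{2^{j+1}}},$$

so $\sum_jb_j^2<\infty$. By Doob's inequality, $\sum_jb_j^22^{-j}\max_{N\le2^{j+1}}Z_N^2$ has finite expectation. This proves (11).

Suppose $S_N\to\infty$. Lemma 1 for the regressors $(1,r_k)$ gives $W_N/S_N\to0$ w.p. 1. Since also $Z_N/N\to0$, inequalities (10) and (11) give consistency.

Suppose instead that $S_N$ increases to a finite positive limit. Then $W_N$ is Cauchy in $L^2$, and its limit has positive variance. By (10) and (11), $S_Nq_N-W_N\to0$ in probability. Hence $q_N$ does not tend to zero. ∎

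Because $\lambda_N\le CS_N$, the order $S_N^{-1/2}$ is optimal for the noise laws of Proposition 1.

## 5 Examples

**Example 1.** Consider the Hodgkin–Huxley model with truncated Gaussian noise, as in [2], at any gain and with $t_s$ small enough for Assumption 2. Its kinetics are analytic on $\mathbb R$.

If its library were redundant, constant voltages would give a nontrivial relation

$$a_0+a_1m_{\infty,1}^3h_{\infty,1}+a_2m_{\infty,2}^4=0$$

on $V$, and hence on $\mathbb R$. Letting $v\to-\infty$ gives $a_0=0$. Letting $v\to+\infty$ gives $a_2=0$, and then $a_1=0$. So Theorem 3 applies, even while the neuron spikes in open loop.

A constant command with unit pulses added at the times $2^{2^j}$ has $S_N$ of order $\log\log N$. It violates (1), yet all seven parameters are estimated consistently.

A nonconstant command that is frozen after finitely many steps gives an inconsistent estimate, although $G_N$ and $R_N$ are positive definite for all large $N$. The excitation assumption of [2, Section 4.2] is worded as positive definiteness for each large $N$, so it needs a quantitative reading. Theorem 1 identifies the weakest such reading.

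**Example 2.** Take $\kappa=1/2$ in Theorem 2. The predictor has the exact kinetics, the inverse dynamics is contracting, and with probability at least $1-\delta$ the smallest Gram eigenvalue grows at least logarithmically. On that same event,

$$\hat\nu_{1,N}\to\nu_2,\qquad \hat\nu_{2,N}\to\nu_1.$$

The PEM exchanges the reversal potentials of the two channels. By Theorem 1, this cannot occur in a contracting experiment with diverging excitation.

## 6 Conclusion

Over the model class of [2], contraction lowers the excitation needed to guarantee consistency from $\lambda_{\min}(G_N)/\log N\to\infty$ to $\lambda_{\min}(G_N)\to\infty$, and both thresholds are sharp. For nonredundant analytic libraries with i.i.d. noise of infinite support, the lower threshold holds without feedback.

The counterexample uses both non-analytic kinetics and finitely supported noise. We have not determined whether one of these features alone can produce the same failure.

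## A Proofs

### A.1 Proof of Lemma 2

It suffices to treat finite sums. We use [1, Theorem 6.7]. Let $Z$ be a function of independent variables, and let $Z_j$ be its infimum over the $j$th variable. If $\sum_j(Z-Z_j)^2\le\sigma^2$, then $P(Z>E[Z]+\sigma\sqrt{2t})\le e^{-t}$.

Take $Z=\|x\|$. When $Z>0$, convexity of the norm gives

$$Z-Z_j\le B\delta\sum_{k>j}\rho^{k-j}|x_k|/Z.$$

By Young's inequality, we may take $\sigma=B\delta/(1-\rho)$. Thus $Z\le z:=\sqrt s+\sigma\sqrt{2t}$, except with probability $e^{-t}$.

By Hoeffding's lemma, $\exp\big(\eta\sum_{k\le n}x_k\varepsilon_k-\frac12\eta^2B^2\sum_{k\le n}x_k^2\big)$ is a supermartingale. Apply the maximal inequality with $\eta=\pm\sqrt{2t}/(Bz)$. The event that $Z\le z$ and some partial sum exceeds $Bz\sqrt{2t}$ in modulus has probability at most $2e^{-t}$. ∎

### A.2 Proof of Lemma 3

We use martingale projections, as in [15]. Put $f_k=(a^\top\psi_k)(b^\top\psi_k)$ and

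$$D_{k,s}=E[f_k\mid\mathcal F_{k-s}]-E[f_k\mid\mathcal F_{k-s-1}],$$

with $\mathcal F_j$ trivial for $j\le0$. Then $f_k-E[f_k]=\sum_{s\ge1}D_{k,s}$.

Since $D_{k,s}$ is an orthogonal projection of $f_k$, we have $\sum_{k\le N}E[D_{k,s}^2]\le B^2\mu$. Next, let a prime denote replacement of $\varepsilon_{k-s}$ by an independent copy. Then $D_{k,s}=E[f_k-f_k'\mid\mathcal F_{k-s}]$ and

$$|f_k-f_k'|\le B\rho^s\big(|a^\top\psi_k|+|b^\top\psi_k'|\big).$$

Hence the same sum is also at most $4B^2\rho^{2s}\Lambda$.

For fixed $s$, the $D_{k,s}$ are martingale differences in $k$. The inequalities of Doob and Minkowski bound the $L^2$ norm of the maximum by

$$C\sum_{s\ge1}\min\big(\sqrt\mu,\ \rho^s\sqrt\Lambda\big)\le C\sqrt\mu\,\big(1+\log(\Lambda/\mu)\big).\qquad∎$$

### A.3 Proof of Lemma 4

Write $P_n=P_n^\Lambda$. These matrices decrease from $P_0=I$. Direct expansion gives, for $n\le N$,

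$$\Lambda(P_n-P_N)=P_N(R_N-R_n)P_N+(P_n-P_N)(R_n+\Lambda I)(P_n-P_N). \tag{12}$$

Both terms on the right are positive semidefinite.

*Proof of (3).* For a unit vector $a$, write

$$a^\top P_NM_N=\sum_{k\le N}a^\top P_k\psi_k\varepsilon_k-Y_N,\qquad Y_N=\sum_{k\le N}a^\top(P_k-P_N)\psi_k\varepsilon_k.$$

By (12), $E[(a^\top P_k\psi_k)^2]\le\Lambda a^\top(P_{k-1}-P_k)a$. So Lemma 2 applies to the first sum with $s=\Lambda$ and $\delta=1$.

For $n\le N$,

$$Y_N-Y_n=\sum_{k\le N}a^\top(P_{\max(k,n)}-P_N)\psi_k\varepsilon_k.$$

Lemma 2 applies here with $\delta=\operatorname{tr}(P_n-P_N)$ and $s=5\Lambda\delta$. Indeed, by (12), the terms with $k\le n$ contribute at most $\Lambda\delta$ to $s$. The others contribute at most $4\Lambda\delta$, after separating $P_k$ from $P_N$.

We now chain in the parameter $\operatorname{tr}P_N\in(0,d]$. Divide $(0,d]$ into $2^q$ equal half-open intervals. Let $\pi_q(N)$ be the first index whose trace lies in the same interval as $\operatorname{tr}P_N$. Then $\pi_0(N)=0$, and $Y_{\pi_q(N)}=Y_N$ for all large $q$.

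As $N$ varies, there are at most $2^q$ pairs $(\pi_{q-1}(N),\pi_q(N))$, each with $\delta\le d\,2^{1-q}$. Apply Lemma 2 to each pair with $t+q$ in place of $t$, and sum over $q$ and over the coordinate vectors $a$. With probability at least $1-Ce^{-t}$,

$$\sup_N\|P_NM_N\|\le C(\sqrt{\Lambda t}+t).$$

Taking $\Lambda=2^l$ and $t=2\log l$, the Borel–Cantelli lemma gives (3).

*Proof of (4).* Put $\eta=\Lambda^{-1/4}$ and fix a finite time horizon. Split it into at most $2d/\eta+1$ consecutive blocks on which $\operatorname{tr}P_N^\mu+\operatorname{tr}P_N^\Lambda$ varies by at most $\eta$.

Let $n$ be the last index of a block. Since $P_n^\mu R_nP_n^\mu\le\mu I$, and likewise for $\Lambda$, Lemma 3 shows that

$$\max_{N\le n}\|P_n^\mu(G_N-R_N)P_n^\Lambda\|\le\sqrt{\mu\Lambda\eta},$$

except with probability $C\log^2(2\Lambda)/(\Lambda\eta)$.

For $N$ in the block, (12) gives $\|R_N^{1/2}(P_N^\mu-P_n^\mu)\|^2\le\mu\eta$. Both $\|R_N^{1/2}P_N^\mu\|^2$ and $\|R_N^{1/2}P_n^\mu\|^2$ are at most $\mu$. The same bounds hold with $\Lambda$ in place of $\mu$. Replacing $P_n$ by $P_N$ on both sides therefore costs at most $2\|\Delta_N\|\sqrt{\mu\Lambda\eta}$, which gives (4).

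Summing over the blocks and over $\mu$, the probability that (4) fails is at most $C\Lambda^{-1/2}\log^3(2\Lambda)$. This bound is independent of the horizon and summable over powers of two. ∎

### A.4 Proof of Proposition 1

Let $u$ be a unit eigenvector of $R_N$ for $\lambda_N$. Put $\theta'=\bar\theta+tu$, $h_k=tu^\top\psi_k$, and

$$U_k=\sqrt{f(\varepsilon_k-h_k)/f(\varepsilon_k)}-1.$$

Under $P_{\bar\theta}$,

$$E[U_k^2\mid\mathcal F_{k-1}]\le I_fh_k^2,\qquad |E[U_k\mid\mathcal F_{k-1}]|\le I_fh_k^2/2.$$

Hence $E\sum_{k\le N}U_k^2\le1/100$ and $E|\sum_{k\le N}U_k|\le1/10+1/200$. By Markov's inequality, both sums are at most $1/4$ in modulus on an event of probability at least $1/2$.

On this event the likelihood ratio $\prod_k(1+U_k)^2$ is at least $e^{-1}$, because $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Every event $A$ therefore satisfies

$$P_{\bar\theta}(A^c)+P_{\theta'}(A)\ge\frac1{2e}>\frac2{11}.$$

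Take $A=\{\|\theta_N^*-\bar\theta\|<t/2\}$. ∎

### A.5 Proof of Lemma 5

Let $\mathcal K$ be the set of pairs consisting of a state $(v_0,w_0)$ and a future command bounded by $\sup|r_k|$, for which the voltage remains in $V$ under all noise sequences in the support. This set is compact in the product topology. It contains the actual state and remaining command at every time.

We claim that there are $L$ and $c_2>0$ such that, from any point of $\mathcal K$ and for any unit vector $a$,

$$\sum_{l=1}^L\operatorname{Var}(a^\top\varphi_l)\ge c_2. \tag{13}$$

Otherwise, compactness and continuity give a point of $\mathcal K$ and a unit vector $a$ for which each $a^\top\varphi_l$ equals a constant $d_l$ on the support of the noise.

Through (6), regard $a^\top\varphi_l$ as an analytic function of $(v_1,\dots,v_l)\in V^l$. Given its predecessors, each voltage has infinitely many attainable values in $V$. Applying the identity theorem successively to $v_l,v_{l-1},\dots,v_1$ shows that $a^\top\varphi_l=d_l$ on all of $V^l$.

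Write $a^\top\varphi=f_0(w)+f_1(w)v$. Since $w_l$ does not depend on $v_l$, the function $f_1$ vanishes along every gate trajectory from $w_1$. The library is not redundant, so all coefficients of $f_1$ are zero.

Now hold the voltage constant. The gates converge to a point $w^*$, so $d_l\to f_0(w^*)$. Placing a longer and longer hold before an arbitrary voltage sequence shows that $f_0-f_0(w^*)$ vanishes along every gate trajectory from $w^*$. Hence the coefficients of $f_0$ are also zero. This contradicts $\|a\|=1$ and proves (13).

Split the times $k\ge2$ into blocks of length $L$. Write $\Phi=\Phi_0+\Phi_1$, where row $k$ of $\Phi_0$ is the conditional mean of $\varphi_k^\top$ given the states preceding its block. The first row of $\Phi_1$ is zero. Azuma's inequality for the block sums, together with (13) and the Borel–Cantelli lemma, gives w.p. 1

$$\Phi_1^\top\Phi_1\ge\big(c_2N/L-o(N)\big)I,\qquad \|\Phi_1^\top\Phi_0\|=o(N),\qquad \|Q\Phi_1\|=O(\sqrt{\log N}).$$

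The last bound uses that the range of $Q$ is spanned by at most two deterministic orthonormal vectors. For every unit vector $a$,

$$\|(I-Q)\Phi a\|^2\ge\|\Phi_1a\|^2-\|Q\Phi_1\|^2-2\|\Phi_1^\top\Phi_0\|-2\|Q\Phi_1\|\,\|\Phi_0\|.$$

Since $\|\Phi_0\|=O(\sqrt N)$, the lemma follows with $c_1=c_2/(2L)$. ∎
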